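# Inactive coupling constraints in Augmented Lagrangian Tracking: conditions for finite identification without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether Augmented Lagrangian Tracking sets the multipliers of inactive coupling constraints to zero in finitely many iterations, as the centralized augmented Lagrangian method does. Standard identification results do not settle this, because the agents share the slack of such a constraint and some shares may tend to zero. For solvable polyhedral problems satisfying a nonresonance condition, we prove that the answer is positive and that the iteration eventually becomes a linear recurrence. This holds for every penalty parameter and initialization, without strict complementarity. The condition is met by all but finitely many lazy versions of any admissible consensus matrix, and it cannot be dropped in general. It is not needed for linear programs with unique primal and dual solutions, whose final recurrence is independent of the penalty. The same argument gives finite identification, with no nondegeneracy assumption, for ADMM minimizing a polyhedral function over an affine set. For strongly convex costs and a single inactive Lipschitz coupling constraint, identification is guaranteed exactly when the penalty is below an explicit threshold.

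*Keywords:* Distributed optimization; Constraint-coupled optimization; Augmented Lagrangian; ADMM; Active-set identification

## 1. Introduction

Multi-agent systems are often subject to many shared resource limits, only a few of which are binding at the optimum. The others cannot be removed from the model beforehand, since nobody knows which they are. A good algorithm should stop paying for them once it is close to a solution.

In this paper we study this property for the Augmented Lagrangian Tracking (ALT) algorithm of Falsone and Prandini (2023), which extends Tracking-ADMM (Falsone, Notarnicola, Notarstefano, & Prandini, 2020) to inequality coupling constraints. In the centralized augmented Lagrangian method the property is immediate: if a constraint value stays below a negative constant, its multiplier decreases by at least a fixed amount per iteration until it is zero. In ALT, each agent has its own multiplier and its own share of the slack. The total slack is positive in the limit, but an individual share may tend to zero, and to that agent the constraint looks active. The distributed formulation can thus be degenerate even when the original problem is not.

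Existing analyses of ALT address other properties. Liu, Wu, Wang, and Lu (2025) place it in a family of dual consensus methods, and Yuan and Xiao (2026) study linear convergence of the underlying Proximal-Tracking scheme. On a linear program with inequality coupling constraints, Falsone and Prandini (2023, Section 4.2) observe numerically that the final rate does not change with the penalty parameter.

For the Alternating Direction Method of Multipliers (ADMM) and Douglas–Rachford splitting, finite identification and eventual linearity are known under strict complementarity or a similar nondegeneracy condition at the limit. See Boley (2013), Demanet and Zhang (2016), and Liang, Fadili, and Peyré (2017), the last two of which obtain penalty-independent rates in polyhedral cases. Without nondegeneracy, Fadili, Malick, and Peyré (2018) confine the iterates between the active set of the limit and a larger one. For a related method on linear programs, Lu and Yang (2023) show that the final phase solves a homogeneous system of inequalities. Both descriptions allow the active set to change infinitely often. Closest in spirit to our work are the finite termination theorems of Spingarn (1985) and Bauschke, Dao, Noll, and Phan (2016), which concern feasibility problems with an interior point.

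The contribution of this paper is to show that the degenerate constraints also settle in finite time, and to determine limits of this phenomenon:

- On solvable nonresonant polyhedral problems, ALT identifies the faces containing its limit and discards all inactive constraints. A fixed convex combination of late consecutive iterates is then *exactly* optimal.
- On linear programs with unique primal and dual solutions, this holds for every admissible consensus matrix. The final recurrence depends neither on the penalty nor on the inactive constraints.
- On a resonant linear program, a redundant constraint can keep a positive multiplier forever.
- With strongly convex costs and one inactive Lipschitz coupling constraint, there is a sharp worst-case penalty threshold for identification.

The proofs borrow a principle from oscillation theory (Győri & Ladas, 1991): a linear recurrence with a nontrivial nonnegative solution must have a positive characteristic root. We use it while the active set is still switching.

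Section 2 describes the problem. Section 3 recalls the algorithm, states the results, and derives a consequence for ADMM. Section 4 gives two examples in closed form, and Section 5 concludes. Proofs are collected in the Appendix.

*Notation.* We write $[v]_s$ for a component or block of $v$, $\|v\|$ for its Euclidean norm, and $\mathbb 1$ for the vector of ones. The orthogonal projector onto a subspace $T$ is $P_T$. The dual of a cone $K$ is $K^*=\{\eta:\eta^\top\xi\ge0\ \forall\xi\in K\}$. The *direction space* of a convex set is the subspace parallel to its affine hull. The shift operator $S$ acts on sequences by $(Sa)^k=a^{k+1}$.

## 2. Constraint-coupled optimization

We consider $N\ge2$ agents solving

$$
\min_{x_i\in X_i}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N (A_ix_i-b_i)=0,\qquad \sum_{i=1}^N h_i(x_i)\le0, \tag{$\mathcal P$}
$$

with $p$ equality and $q$ inequality coupling constraints. The sets $X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed and convex, and $f_i$ and the components of $h_i$ are real-valued and convex. The dual problem $\mathcal D$ maximizes $\sum_i\varphi_i(\nu)$ over $\nu=(\lambda,\mu)\in\mathbb R^p\times\mathbb R^q_+$, where

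$$
\varphi_i(\nu)=\inf_{x\in X_i}\ f_i(x)+\lambda^\top(A_ix-b_i)+\mu^\top h_i(x).
$$

Most of our results concern the following class.

**Assumption 1** (*Polyhedrality*). Each $X_i$ is a polyhedron, each $f_i$ and each component of $h_i$ is a maximum of finitely many affine functions, and $\mathcal P$ has an optimal solution. □

Given a slack $\sigma\in\mathbb R^q_+$, the *allocation* of agent $i$ is $y_i(x,\sigma)=(A_ix-b_i,\,h_i(x)+\sigma)$. Define the convex functions

$$
\psi_i(y_i)=\inf\{f_i(x):x\in X_i,\ \sigma\ge0,\ y_i(x,\sigma)=y_i\},\qquad \psi(y)=\sum_i\psi_i(y_i).
$$

Then $\mathcal P$ amounts to minimizing $\psi(y)$ subject to $\sum_iy_i=0$. We call the minimizers *optimal allocations*.

Under Assumption 1, each $\psi_i$ is proper and polyhedral, and its defining infimum is attained when finite (Rockafellar, 1970, Section 19). Two points have the same subdifferential exactly when they lie under the relative interior of the same face of the epigraph. Identification can therefore be stated in terms of $\partial\psi_i$.

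## 3. Finite identification in Augmented Lagrangian Tracking

### 3.1. Distributed computation framework

We keep the requirements of Falsone and Prandini (2023) on the network.

**Assumption 2** (*Consensus Weights*). The matrix $W\in\mathbb R^{N\times N}$ is symmetric, doubly stochastic and positive semidefinite, and its graph is connected. □

We set $L=I-W$ and use the same symbols for $W\otimes I$ and $L\otimes I$ acting on stacked vectors. With $y_i^k=y_i(x_i^k,\sigma_i^k)$, $\nu_i^k=(\lambda_i^k,\mu_i^k)$ and a penalty $c>0$, ALT reads

$$
\begin{aligned}
(x_i^{k+1},\sigma_i^{k+1})&\in\arg\min_{x\in X_i,\,\sigma\ge0}\Big\{f_i(x)+[W\nu^k]_i^\top y_i(x,\sigma)+\tfrac c2\big\|y_i(x,\sigma)-y_i^k+[We^k]_i\big\|^2\Big\},\\
e^{k+1}&=We^k+y^{k+1}-y^k,\\
\nu^{k+1}&=W\nu^k+c\,e^{k+1}.
\end{aligned}\tag{1}
$$

The values $x_i^0\in\mathbb R^{n_i}$, $\sigma_i^0\ge0$ and $\nu_i^0$ are arbitrary, and $e^0=y^0$. Minimizing over $\sigma$ explicitly gives Algorithm 1 of Falsone and Prandini (2023), whose trackers are $(d_i^k,g_i^k)=-e_i^k$.

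For $k\ge1$, the optimality condition of the local step is

$$
(x_i^k,\sigma_i^k)\in\arg\min_{x\in X_i,\,\sigma\ge0}\ f_i(x)+{\nu_i^k}^\top y_i(x,\sigma). \tag{2}
$$

Equivalently, $f_i(x_i^k)=\psi_i(y_i^k)$ and $-\nu_i^k\in\partial\psi_i(y_i^k)$. In particular, $\mu_i^k\ge0$ and ${\mu_i^k}^\top\sigma_i^k=0$. Eliminating the tracker gives

$$
\nu^{k+1}-2W\nu^k+W^2\nu^{k-1}=c\,(y^{k+1}-y^k),\qquad k\ge1. \tag{3}
$$

We rely on Corollary 1 of Falsone and Prandini (2023). Besides Assumption 2, it requires a finite optimal value, strong duality and a dual solution. It also requires the relative interiors of the domains of the $\varphi_i$ (the domains themselves, in the polyhedral case) to share a point with $\mu\ge0$. It states that

$$
\nu_i^k\to\nu^\star,\qquad y_i^k\to y_i^\star,\qquad i=1,\dots,N, \tag{4}
$$

with $\nu^\star=(\lambda^\star,\mu^\star)$ optimal for $\mathcal D$. Since $\sum_iy_i^k=\sum_ie_i^k\to0$, we have $\sum_iy_i^\star=0$.

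Under Assumption 1, these requirements follow from linear programming duality. Passing to the limit in (2) then gives $-\nu^\star\in\partial\psi_i(y_i^\star)$, so $y^\star$ is an optimal allocation. We denote the errors by

$$
\xi^k=\nu^k-\mathbb 1\otimes\nu^\star,\qquad \eta^k=c\,(y^k-y^\star).
$$

### 3.2. Modes and resonance

Suppose that $\xi^k\in T$ and $\eta^k\in T^\perp$ for a fixed subspace $T$. Projecting (3) onto $T$ gives $Q_T(S)\xi=0$, where

$$
Q_T(z)=P_T(zI-W)^2\big|_T,\qquad \chi_T(z)=\det Q_T(z).
$$

For real $z$ and $\xi\in T$ we have $\xi^\top Q_T(z)\xi=\|(zI-W)\xi\|^2$. Hence the real roots of $\chi_T$ come only from eigenvectors of $W$ lying in $T$, and all other modes oscillate.

An oscillating mode cannot dominate a nonnegative quantity by itself. It can, however, combine with a real mode of equal modulus into a sequence that touches zero infinitely often. This is the situation we need to exclude.

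Let $\mathcal T$ be the family of direction spaces of $\partial\psi(y)$, as $y$ ranges over the optimal allocations. Under Assumption 1 this family is finite, and it does not depend on $c$ or $W$.

**Definition 1** (*Resonance*). The pair $(\mathcal P,W)$ is *resonant* if, for some $T\in\mathcal T$, the polynomial $\chi_T$ has a non-real root whose modulus is an eigenvalue of $W$. □

**Proposition 1** (*Resonance Is Exceptional*). *Let Assumptions 1 and 2 hold.*

1. *If $W$ has only two distinct eigenvalues, for example if $N=2$ or $W=\frac1N\mathbb 1\mathbb 1^\top$, then $(\mathcal P,W)$ is nonresonant.*
2. *The lazy matrix $(1-\tau)I+\tau W$ forms a nonresonant pair with $\mathcal P$ for all but finitely many $\tau\in(0,1]$.* □

### 3.3. Main results

**Theorem 1** (*Finite Identification*). *Let Assumptions 1 and 2 hold, together with at least one of the following conditions:*

- *(a) the pair $(\mathcal P,W)$ is nonresonant;*
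- *(b) all $f_i$ and $h_i$ are affine, and $\mathcal P$ and $\mathcal D$ each have a unique optimal solution.*

*Then, for every $c>0$ and every run of ALT, the following hold for all sufficiently large $k$ and all $i$.*

1. *$\partial\psi_i(y_i^k)=\partial\psi_i(y_i^\star)$.*
2. *$[\mu_i^k]_s=0$ whenever $[\mu^\star]_s=0$. In particular, this holds for every constraint $s$ that is inactive at some optimal solution.*
3. *With $T\in\mathcal T$ the direction space of $\partial\psi(y^\star)$, we have $\xi^k\in T$ and*

$$
\xi^{k+2}=P_T\big(2W\xi^{k+1}-W^2\xi^k\big). \tag{5}
$$

□

Case (a) assumes neither uniqueness nor strict complementarity. By (5), the rate $\limsup_k\|\xi^k\|^{1/k}$ of every run belongs to a finite set determined by $\mathcal P$ and $W$ alone.

The proof also shows that the allocation error has no real mode, so that the iterates surround an optimal solution.

**Corollary 1** (*Exact Primal Optimality*). *Under the hypotheses of Theorem 1, there are positive weights $\theta_0,\dots,\theta_n$ summing to one, depending only on $\mathcal P$ and $W$, such that in every run $\sum_{l=0}^n\theta_lx^{k+l}$ is an optimal solution of $\mathcal P$ for all sufficiently large $k$.* □

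In case (b), the limiting division of the slack may still depend on $c$ and on the initialization, but this does not affect the final dynamics. Let $x^\star$ be the optimal solution, $F_i$ the direction space of the smallest face of $X_i$ containing $x_i^\star$, and $E_i$ the Jacobian of $x\mapsto(A_ix,h_i(x))$. Set $T^\circ=T_1^\circ\times\dots\times T_N^\circ$, where

$$
T_i^\circ=\{\xi_i\in\mathbb R^{p+q}:\ E_i^\top\xi_i\perp F_i,\ \text{and the entries of $\xi_i$ for constraints inactive at $x^\star$ are zero}\}.
$$

**Theorem 2** (*Independence of the Penalty*). *Under Assumptions 1 and 2 and condition (b), every run eventually satisfies $\xi^k\in T^\circ$ and (5) with $T=T^\circ$. The largest modulus $r$ of a root of $\chi_{T^\circ}$ (zero if $T^\circ=\{0\}$) is less than one, and*

$$
\limsup_{k\to\infty}\big(\|\xi^k\|+\|\eta^k\|\big)^{1/k}\le r .
$$

*The recurrence and $r$ do not depend on $c$, on the initialization, or on the inactive coupling constraints.* □

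On such programs the penalty affects only the time at which the final phase begins and the amplitudes of its modes. This agrees with the numerical observation recalled in Section 1.

With curved costs, the penalty can turn oscillating modes into real ones. The transition is governed by the network constant

$$
\kappa(W)=2\min\Big\{\|Wa\|\,\|La\|-a^\top WLa:\ a\in\mathbb R^N_+,\ \|a\|=1,\ \min_i a_i=0\Big\}. \tag{6}
$$

For instance, $\kappa(\frac1N\mathbb 1\mathbb 1^\top)=2\sqrt{N-1}/N$.

**Theorem 3** (*Penalty Threshold*). *Let Assumption 2 hold and fix $c,m,\ell>0$. Consider the problems with $p=0$ and $q=1$ in which each $f_i$ is $m$-strongly convex, each $h_i$ is $\ell$-Lipschitz, and the minimizers $x_i^\circ$ of $f_i$ over $X_i$ satisfy $\sum_ih_i(x_i^\circ)<0$. Then $\kappa(W)>0$ and the following are equivalent.*

1. *On every such problem, every run satisfies $\mu_i^k=0$ and $x_i^k=x_i^\circ$ for all $i$ and all sufficiently large $k$.*
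2. *$c\,\ell^2/m<\kappa(W)$.* □

### 3.4. Connections with existing algorithms

The core of the proof of Theorem 1 uses only that $W$ is symmetric with spectrum in $[0,1]$. It thus applies when $W$ is replaced by any orthogonal projector $P$. The iteration becomes

$$
\begin{aligned}
y^{k+1}&=\arg\min_y\ \psi(y)+\bar\nu^{k\top}y+\tfrac c2\|y-(I-P)y^k\|^2,\\
\bar\nu^{k+1}&=\bar\nu^k+cPy^{k+1},\qquad \bar\nu^0\in\operatorname{range}P.
\end{aligned}\tag{7}
$$

This is ADMM, or the method of partial inverses, for minimizing $\psi$ subject to $Py=0$. Affine constraints reduce to this form by translation. If $\psi$ is proper and polyhedral and a minimizer exists, then $(y^k,\bar\nu^k)$ converges to a primal–dual solution (Eckstein & Bertsekas, 1992; Spingarn, 1983). A projector has no eigenvalue in $(0,1)$, so resonance cannot occur.

**Corollary 2** (*Identification for ADMM*). *Let $\psi$ be any proper polyhedral convex function that attains a finite minimum on $\ker P$. For every $c>0$, every run of (7), with limit $y^\star$, satisfies $\partial\psi(y^k)=\partial\psi(y^\star)$ for all sufficiently large $k$.* □

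For a linear program in standard form, the nonnegative ADMM iterate therefore acquires exactly the support of its limit, however degenerate that limit is. For this splitting, Corollary 2 removes the nondegeneracy hypotheses from the identification results cited in Section 1.

## 4. Examples

### 4.1. Quadratic example

Take $N=2$, $W=\frac12\mathbb 1\mathbb 1^\top$, $X_i=\mathbb R$, and

$$
f_1(x)=\tfrac12(x-3)^2,\qquad f_2(x)=\tfrac12x^2,\qquad h_1(x)=h_2(x)=x-2.
$$

The solution $(3,0)$ satisfies the constraint strictly. The centralized augmented Lagrangian method, started from a zero multiplier, finds it in one iteration.

Since $\kappa(W)=1$, Theorem 3 shows that ALT finds it in finitely many iterations if $c<1$. For $c\ge1$, start ALT from $x^0=\sigma^0=\mu^0=0$. The run is $\mu_2^k=x_2^k=\sigma_1^k=0$ and $x_1^k=3-\mu_1^k$ for $k\ge1$, where

$$
\mu_1^1=\frac c{1+c},\qquad (1+c)(\mu_1^{k+1}-\mu_1^k)+\tfrac12\mu_1^{k-1}=0 .
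$$

Indeed, the characteristic roots $\frac12\big(1\pm\sqrt{(c-1)/(c+1)}\big)$ are real and positive, so $0<\mu_1^k\le c/(1+c)$ for $k\ge1$. The remaining slack $\sigma_2^k=1+\mu_1^k+(\mu_1^k-\mu_1^{k-1})/c$ is then positive, and (2) holds.

Agent 2 keeps all the slack, and agent 1 never reaches its optimum. The inactive constraint sets the convergence rate, which tends to one as $c\to\infty$.

### 4.2. Resonant linear example

We now show that Theorem 1 fails under Assumptions 1 and 2 alone. Take $N=4$, $c=1$, and

$$
W=\tfrac14(\mathbb 1\mathbb 1^\top+w\,vv^\top),\qquad w=1/\sqrt2,\qquad v=(1,-1,1,-1).
$$

This matrix has positive entries and eigenvalues $1,w,0,0$. Let $x_i\in\mathbb R^4$, $f_i=0$, $A_i=I$ and $b_i=0$.

For $i=1,2$, let $h_i(x)=-v_i[x]_1$, and let $X_i$ be the cone generated by the eight vectors

$$
g_{i,l}=\Big(v_i,\ -\cos\tfrac{l\pi}4,\ -\sin\tfrac{l\pi}4,\ (-1)^l\varsigma\Big),\qquad l\in\mathbb Z,\qquad \varsigma=\tfrac53\sqrt{2+\sqrt2}.
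$$

For $i=3,4$, let $h_i=-1$ and $X_i=\{0\}\times\mathbb R^3$. The inequality coupling constraint is redundant, since $\sum_ih_i(x_i)\le-2$ whenever all $x_i\in X_i$.

Put $a=(1,1,0,0)$, $a'=(1,-1,0,0)$, $\omega=e^{\mathrm i\pi/4}$ and $H(z)=z(z-1)/(z^2-z+\frac12)$. For $\Lambda>0$, define the multipliers coordinate by coordinate, as vectors indexed by the agents:

$$
\begin{aligned}
\lambda^k_{(1)}&=\Lambda w^kv-2^{-k-2}(\tfrac12I-W)^{-2}a',\\
\lambda^k_{(2)}+\mathrm i\lambda^k_{(3)}&=\big(\Lambda(w\omega)^k-H(\omega/2)(\omega/2)^k\big)a,\\
\lambda^k_{(4)}&=\tfrac35\varsigma\,(-\tfrac12)^ka,\qquad\qquad \mu^k=2^{-k}a .
\end{aligned}
$$

A term $z^k\hat\nu$ satisfies (3) with the allocation $z^k(zI-W)^2\hat\nu/(z(z-1))$. Let $y^k$ be the sum of the allocations so obtained.

The vector $(zI-W)^2a$ equals $z^2-z+\frac12$ at agents 1 and 2, and $\frac12-z$ at agents 3 and 4. The first expression vanishes at $z=w\omega=(1+\mathrm i)/2$, which is the resonant root. Since $H(\frac12)=-1$ and $H(-\frac12)=\frac35$, the allocations correspond to

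$$
x_i^k=2^{-k}g_{i,k},\quad\sigma_i^k=0\quad(i=1,2),\qquad\qquad x_i^k\in X_i,\quad\sigma_i^k=1\quad(i=3,4).
$$

Condition (2) holds for agents 3 and 4, whose multipliers vanish outside the first coordinate. For $i=1,2$,

$$
\begin{aligned}
{\lambda_i^k}^\top g_{i,l}+\mu_i^kh_i(g_{i,l})={}&\Lambda w^k\Big(1-\cos\tfrac{(k-l)\pi}4\Big)\\
&+2^{-k}\Big(\operatorname{Re}\big(H(\omega/2)\omega^{k-l}\big)+\tfrac35\varsigma^2(-1)^{k-l}-3-\sqrt2\Big).
\end{aligned}
$$

As $\operatorname{Re}H(\omega/2)=-(1+2\sqrt2)/3$, this is zero when $l\equiv k\pmod 8$. For $\Lambda$ large it is positive in all other cases, because $w>\frac12$. Thus (2) holds for these agents too.

By Lemma 2 in the Appendix, these sequences are a run of ALT. In this run $\mu_1^k=2^{-k}>0$ for every $k$.

## 5. Conclusions

We have shown that ALT discards inactive constraints and becomes linear after finitely many iterations on solvable nonresonant polyhedral problems, and on linear programs with unique primal and dual solutions. The cause is the oscillatory character of its modes, so strict complementarity is not needed. Resonance and curvature can each destroy the property, and for one inactive constraint we found the exact worst-case penalty at which curvature does so. Our arguments do not bound the identification time. Such a bound, and the treatment of curved problems with both active and inactive constraints, are left open.

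## Appendix. Proofs

We begin with four lemmas. The first is a vector form of the classical link between nonnegative solutions and positive roots, and the second is used to construct runs. The last two concern a complementarity system over a cone, to which the proof of Theorem 1 reduces ALT. Throughout, $C$ denotes a constant independent of $k$, and $\Delta a^k=a^k-a^{k-1}$.

### Auxiliary results

**Lemma 1.** *Let $a^k$, $k\ge0$, be nonnegative vectors with $\rho=\limsup_k\|a^k\|^{1/k}\in(0,\infty)$. If $M(S)a=0$ for a matrix polynomial $M$, then $M(\rho)\bar a=0$ for some nonzero $\bar a\ge0$.*

**Proof.** Replacing $a^k$ by $\rho^{-k}a^k$ and $M(z)$ by $M(\rho z)$, we may assume $\rho=1$. Given $\varepsilon\in(0,1)$, choose $n$ with $\|a^n\|_1\ge e^{-\varepsilon n/2}$ and $e^{-\varepsilon n/2}\le\varepsilon$. Put $\omega_k=e^{-\varepsilon|k-n|}$ and $Z=\sum_k\omega_k\|a^k\|_1<\infty$.

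Then $\omega_0\le\varepsilon Z$, and consecutive weights differ by a factor $e^{\pm\varepsilon}$. Hence, for each fixed $l\ge0$,

$$
\Big\|\sum_k\omega_ka^{k+l}-\sum_k\omega_ka^k\Big\|_1=O(\varepsilon)Z .
$$

So $\bar a_\varepsilon=Z^{-1}\sum_k\omega_ka^k$ lies in the unit simplex and $M(1)\bar a_\varepsilon=O(\varepsilon)$. Take a limit point as $\varepsilon\to0$. □

**Lemma 2.** *Let Assumption 2 hold, with $p=0$ or all $A_i$ surjective. Suppose that $\{\nu^k\}_{k\ge0}$ and $\{(x^k,\sigma^k)\}_{k\ge1}$ satisfy (2) and (3), and that $\nu^k\to0$ and $y^k\to0$. Then they are a run of (1) for some $x^0$ and $\sigma^0\ge0$.*

**Proof.** Put $e^k=(\nu^k-W\nu^{k-1})/c$ for $k\ge1$. By (3), the tracker update holds for $k\ge1$. Thus $\sum_i(y_i^k-e_i^k)$ is constant, and it is zero because it tends to zero.

We can therefore solve $Ly^0=y^1-e^1$, which is the tracker update at $k=0$ with $e^0=y^0$. Choose $x^0$ to match the equality components of $y^0$. Adding a large common vector to the inequality components leaves $Ly^0$ unchanged and makes $\sigma^0\ge0$. Finally, (2) implies optimality in the local step by convexity of its quadratic term. □

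In the next two lemmas, $W$ is any symmetric matrix with $0\preceq W\preceq I$, $L=I-W$, and $K$ is a polyhedral cone with span $T$. We consider sequences indexed by $k\ge0$ such that

$$
\xi^k\in K,\quad \eta^k\in K^*,\quad {\xi^k}^\top\eta^k=0,\quad (S-W)^2\xi=S(S-1)\eta,\quad (\xi^k,\eta^k)\to0. \tag{8}
$$

The recurrence can also be written as

$$
\Delta\big(\eta^k-W^2\Delta\xi^k-2WL\xi^k\big)=L^2\xi^k,\qquad k\ge2. \tag{9}
$$

**Lemma 3.** *Sequences satisfying (8) converge geometrically.*

**Proof.** We use the standard error-bound argument for primal–dual methods. The vector in parentheses in (9) tends to zero and has increments in $\operatorname{range}L$. It therefore equals $Lv^k$ for a unique $v^k\in\operatorname{range}L$, and $\Delta v^k=L\xi^k$. Put $z^k=(W\xi^k,v^k)$, which tends to zero, and

$$
\mathcal Z=\{(\xi,v):L\xi=0,\ \xi\in K,\ Lv\in K^*\}.
$$

For $z=(\xi,v)\in\mathcal Z$,

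$$
0\ge(\xi^k-\xi)^\top(\eta^k-Lv)=(z^k-z)^\top\Delta z^k+2{\xi^k}^\top WL\xi^k\ge(z^k-z)^\top\Delta z^k .
$$

Consequently,

$$
\operatorname{dist}(z^k,\mathcal Z)^2\le\operatorname{dist}(z^{k-1},\mathcal Z)^2-\|\Delta z^k\|^2 .
$$

On the other hand,

$$
LW\xi^k=W\Delta v^k,\qquad W\xi^k=\xi^k-\Delta v^k,\qquad Lv^k=\eta^k-W(W\Delta\xi^k)-2W\Delta v^k .
$$

So $z^k$ violates the linear constraints defining $\mathcal Z$ by $O(\|\Delta z^k\|)$. The error bound of Hoffman (1952) gives $\operatorname{dist}(z^k,\mathcal Z)\le C\|\Delta z^k\|$. Thus the distance and $\Delta z^k$ decay geometrically, and so do $z^k$, $\xi^k$ and $\eta^k$. □

**Lemma 4.** *Let (8) hold, together with one of the following conditions:*

- *(a) no non-real root of $\chi_T$ has modulus equal to an eigenvalue of $W$ in $(0,1)$;*
- *(b) every eigenvector of $W$ that lies in $K$ and has eigenvalue in $(0,1)$ also lies in $-K$.*

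*Then $\eta^k\in T^\perp$ for all sufficiently large $k$.*

**Proof.** The case $K=T$ is trivial. Otherwise write $K=\{\xi\in T:B\xi\ge0\}$, where the rows of $B$ are nonzero elements of $T$. A relative interior point $\xi$ of $K$ satisfies $B\xi>0$, so

$$
\|\gamma\|_1\le C\|B^\top\gamma\|\qquad\text{for all }\gamma\ge0. \tag{10}
$$

By Farkas' lemma, $P_T\eta^k=B^\top\gamma^k$ with $\gamma^k\ge0$. Setting $u^k=B\xi^k\ge0$, we obtain

$$
Q_T(S)\xi=S(S-1)B^\top\gamma,\qquad u_j^k\gamma_j^k=0\quad\text{for all }j,k. \tag{11}
$$

Suppose, for a contradiction, that $\gamma^k\ne0$ infinitely often. In case (b) we keep all rows of $B$. In case (a) we discard finitely many iterations and delete the rows $j$ for which $\gamma_j^k$ is eventually zero. Relations (10) and (11) are preserved, and in case (a) every remaining $u_j^k$ vanishes infinitely often.

Let $\rho=\limsup_k\|(u^k,\gamma^k)\|^{1/k}$. By Lemma 3 and (10), $\rho<1$.

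*Step 1: $\rho>0$.* Otherwise $\hat u(t)=\sum_ku^kt^k$ and $\hat\gamma(t)=\sum_k\gamma^kt^k$ are entire. Put $\hat Q(t)=P_T(I-tW)^2|_T$. By (11), there is a $T$-valued polynomial $R$ of degree at most one such that

$$
\hat u(t)=B\hat Q(t)^{-1}\big((1-t)B^\top\hat\gamma(t)+R(t)\big).
$$

This holds near $t=0$, and by analytic continuation wherever $\hat Q(t)$ is invertible. For large real $t$ we have $I\preceq\hat Q(t)\preceq t^2I$, whence

$$
0\le\hat\gamma(t)^\top\hat u(t)\le-\frac{t-1}{t^2}\|B^\top\hat\gamma(t)\|^2+\|B^\top\hat\gamma(t)\|\,\|R(t)\| .
$$

By (10), $\hat\gamma(t)=O(t^2)$. Its coefficients are nonnegative, so it is a polynomial, a contradiction.

*Step 2: $\rho$ is an eigenvalue of $W$, and case (b) is impossible.* Let $\Pi$ be the orthogonal projector onto $T_0=T\cap\ker(W-\rho I)$, and let $T_1=T\cap T_0^\perp$. The operator $Q_T(z)$ equals $(z-\rho)^2I$ on $T_0$ and, by symmetry, preserves $T_1$. Its restriction $Q_1(z)$ to $T_1$ satisfies $Q_1(\rho)\succ0$. Define

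$$
\chi_1=\det Q_1,\qquad G=B\Pi B^\top,\qquad M(z)=B\,\operatorname{adj}Q_1(z)\,(I-\Pi)B^\top,
$$

with $\chi_1=1$ and $M=0$ if $T_1=\{0\}$. Note that $\chi_1(\rho)>0$.

Split $u=\alpha+\beta$, with $\alpha^k=B\Pi\xi^k\in BT_0=\operatorname{range}G$. By (11),

$$
(S-\rho)^2\alpha=S(S-1)G\gamma,\qquad \chi_1(S)\beta=S(S-1)M(S)\gamma. \tag{12}
$$

We will use the implication

$$
\bar\gamma\ge0,\quad\bar\gamma\ne0,\quad G\bar\gamma=0\quad\Longrightarrow\quad\bar\gamma^\top M(\rho)\bar\gamma>0. \tag{13}
$$

It holds because $B^\top\bar\gamma$ is then an element of $T_1$, nonzero by (10).

Eliminating $\alpha$ and $\beta$ from (12) gives

$$
\begin{aligned}
(S-\rho)^2\chi_1(S)u&=S(S-1)\big(\chi_1(S)G+(S-\rho)^2M(S)\big)\gamma,\\
\chi_1(S)\,d^\top u&=S(S-1)\,d^\top M(S)\gamma\qquad\text{for all }d\in\ker G .
\end{aligned}
$$

Lemma 1, applied to $(u,\gamma)$ and a basis of $\ker G$, provides a nonzero $(\bar u,\bar\gamma)\ge0$ with

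$$
G\bar\gamma=0,\qquad \chi_1(\rho)\,d^\top\bar u=-\rho(1-\rho)\,d^\top M(\rho)\bar\gamma\quad\text{for all }d\in\ker G .
$$

Taking $d=\bar\gamma$ and using (13) shows that $\bar\gamma=0$. Then $\bar u\perp\ker G$, so $\bar u=B\bar\xi$ for some $\bar\xi\in T_0$. As $\bar u\ne0$, the vector $\bar\xi$ is an eigenvector of $W$ with eigenvalue $\rho$.

In case (b), $B\bar\xi\ge0$ and $B\bar\xi\ne0$ mean that $\bar\xi\in K\setminus(-K)$, a contradiction. From now on we are in case (a).

*Step 3: $\gamma$ itself has rate $\rho$.* The polynomial $\chi_1$ has no root of modulus $\rho$. Non-real roots are excluded by (a) and Step 2, and real ones by $Q_1(\pm\rho)\succ0$.

Multiply $u^k,\gamma^k,\alpha^k,\beta^k$ by $\rho^{-k}$, keeping the same names. Then (12) becomes

$$
\rho(S-1)^2\alpha=S(\rho S-1)G\gamma,\qquad \chi_1(\rho S)\beta=\rho S(\rho S-1)M(\rho S)\gamma. \tag{14}
$$

The sequences $u$ and $\gamma$ now grow subexponentially. So does $\alpha$, by the first equation, and hence so does $\beta$.

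A subexponential solution of $(S-\zeta)a=b$ satisfies

$$
a^k=\zeta^ka^0+\sum_{l<k}\zeta^{k-1-l}b^l\quad\text{if }|\zeta|<1,\qquad a^k=-\sum_{l\ge k}\zeta^{k-1-l}b^l\quad\text{if }|\zeta|>1.
$$

Applying this successively to the linear factors of $\chi_1(\rho S)$ yields $\vartheta\in(0,1)$ such that

$$
\|\beta^k\|\le C\Big(\vartheta^k+\sum_{l\ge0}\vartheta^{|k-l|}\|\gamma^l\|_1\Big). \tag{15}
$$

If $\gamma$ decayed geometrically, so would $\beta$, and by (14) each $u_j^k$ would be an affine function of $k$ plus a geometrically decaying term. Since $u_j^k$ vanishes infinitely often, the affine function would be zero. This contradicts the definition of $\rho$. Hence $\limsup_k\|\gamma^k\|_1^{1/k}=1$.

*Step 4: a two-sided limit.* We use a discrete version of Pólya peaks (Drasin & Shea, 1972). Given $\varepsilon>0$, choose $n$ with $\|\gamma^n\|_1\ge e^{-\varepsilon n/2}$, and let $k_\varepsilon$ maximize $\|\gamma^k\|_1e^{-\varepsilon|k-n|}$ over $k$. Then

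$$
\|\gamma^k\|_1\le\|\gamma^{k_\varepsilon}\|_1\,e^{\varepsilon|k-k_\varepsilon|}\qquad\text{for all }k\ge0. \tag{16}
$$

No fixed $k$ is a maximizer once $n$ is large, so we can arrange $k_\varepsilon\ge1/\varepsilon$. Evaluating (16) at a fixed $k$ with $\gamma^k\ne0$ shows that $\vartheta^{k_\varepsilon}/\|\gamma^{k_\varepsilon}\|_1\to0$ as $\varepsilon\to0$.

Shift all sequences so that $k_\varepsilon$ becomes time zero, and divide them by $\|\gamma^{k_\varepsilon}\|_1$. By (15) and (16), along a sequence $\varepsilon\to0$ the shifted $\gamma$ and $\beta$ converge pointwise to sequences $\gamma_\infty$ and $\beta_\infty$ on $\mathbb Z$, with

$$
\|\gamma_\infty^l\|_1\le1=\|\gamma_\infty^0\|_1,\qquad \|\beta_\infty^l\|\le C\sum_{l'}\vartheta^{|l-l'|}\|\gamma_\infty^{l'}\|_1. \tag{17}
$$

By (14), the second differences of the shifted $u$ also converge pointwise, to a bounded sequence. If a shifted component $u_j$ stays bounded at one time, its nonnegativity then forces it to stay bounded at both neighboring times, and so at every time.

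Passing to a further subsequence, each shifted $u_j$ therefore either tends to infinity at every time or converges pointwise to some $u_{\infty,j}\ge0$. Let $J$ be the set of indices of the second kind. By complementarity, $\gamma_{\infty,j}=0$ for $j\notin J$. For $j\in J$,

$$
(S-1)^2u_{\infty,j}=(S-1)^2\beta_{\infty,j}+\rho^{-1}S(\rho S-1)[G\gamma_\infty]_j, \tag{18}
$$

so $u_{\infty,j}$ grows at most quadratically.

*Step 5: averaging.* Let $\omega_l=e^{-\delta|l|}$ and $Z=\sum_l\omega_l\|\gamma_\infty^l\|_1\ge1$. By (17), $\sum_l\omega_l\|\beta_\infty^l\|\le CZ$ for small $\delta>0$. Along a sequence $\delta\to0$, the averages $Z^{-1}\sum_l\omega_l\gamma_\infty^l$ and $Z^{-1}\sum_l\omega_l\beta_\infty^l$ converge to limits $\bar\gamma$ and $\bar\beta$. Here $\bar\gamma\ge0$ is supported on $J$ and $\|\bar\gamma\|_1=1$.

A fixed shift changes these averages by $O(\delta)$. The second equation in (14) thus gives

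$$
\chi_1(\rho)\bar\beta=-\rho(1-\rho)M(\rho)\bar\gamma. \tag{19}
$$

The centered second difference of $\omega$ is nonnegative except at zero, where it is at least $-2\delta$. For $j\in J$, summation by parts gives

$$
\sum_l\omega_l\big(u_{\infty,j}^{l+1}-2u_{\infty,j}^l+u_{\infty,j}^{l-1}\big)\ge-2\delta\,u_{\infty,j}^0 .
$$

Divide by $Z$, use (18), and let $\delta\to0$. Since $\rho<1$, we obtain $[G\bar\gamma]_j\le0$ for $j\in J$. Hence $\bar\gamma^\top G\bar\gamma\le0$, and $G\bar\gamma=0$ because $G\succeq0$.

As $\alpha^k\in\operatorname{range}G$, it follows that $\bar\gamma^\top\beta^k=\bar\gamma^\top u^k\ge0$ for every $k$. This sign is preserved by the limits and averages above, so $\bar\gamma^\top\bar\beta\ge0$. But (13) and (19) give $\bar\gamma^\top\bar\beta<0$. This contradiction completes the proof. □

### Proof of Proposition 1 (Resonance Is Exceptional)

Let $z$ be a non-real root of $\chi_T$, and $\xi$ a complex unit vector in $\ker Q_T(z)$. Writing $\xi^{\mathsf H}$ for its conjugate transpose,

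$$
z^2-2z\,\xi^{\mathsf H}W\xi+\|W\xi\|^2=0.
$$

The coefficients are real, so $|z|=\|W\xi\|>|\xi^{\mathsf H}W\xi|$. In particular $\xi$ is not an eigenvector of $W$, and $|z|$ lies strictly between the extreme eigenvalues of $W$. This proves the first statement.

Replacing $W$ by $(1-\tau)I+\tau W$ sends each root $z$ to $1+\tau(z-1)$ and each eigenvalue $w$ to $1+\tau(w-1)$. For $\tau\in(0,1]$, their moduli agree exactly when

$$
2(\operatorname{Re}z-w)+\tau\big(|z-1|^2-(w-1)^2\big)=0.
$$

Both coefficients vanish only if $z=w$. Each of the finitely many pairs $(z,w)$ with $z$ non-real therefore excludes at most one $\tau$. □

### Proof of Theorem 1 (Finite Identification)

*Reduction to a cone.* We use the standard local description of polyhedral subdifferentials. Let $D=-\partial\psi(y^\star)$, and let $K$ be its tangent cone at $\mathbb 1\otimes\nu^\star$. Then $T=\operatorname{span}K$ is the direction space of $\partial\psi(y^\star)$. Near $y^\star$,

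$$
\psi(y)=\psi(y^\star)-\inf_{\nu\in D}\nu^\top(y-y^\star).
$$

For such $y$, the set $-\partial\psi(y)$ thus consists of the minimizers of $\nu^\top(y-y^\star)$ over $D$. Moreover, $D$ coincides with $\mathbb 1\otimes\nu^\star+K$ near $\mathbb 1\otimes\nu^\star$.

By (2) and (4), for large $k$ the vector $\xi^k$ minimizes $\xi^\top\eta^k$ over $K$. Together with (3), this gives (8) after finitely many iterations are discarded.

*The hypothesis of Lemma 4.* In case (a) it holds by Definition 1.

In case (b) we use the theorem of Goldman and Tucker (1956): a solvable linear program has a primal–dual solution in which every inequality is either slack or has a positive multiplier. Apply it to $\mathcal P$, including the inequalities that define the $X_i$. By uniqueness, the primal solution is $x^\star$ and the coupling multiplier is $\nu^\star$. Hence $[\mu^\star]_s>0$ for every active coupling inequality. Also, $-\nabla f_i-E_i^\top\nu^\star$ lies in the relative interior of the normal cone $N_{X_i}(x_i^\star)$, whose span is $F_i^\perp$.

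The points attaining the values $\psi_i(y_i^\star)$ form an optimal solution. So $y_i^\star=y_i(x_i^\star,\sigma_i^\star)$ for some $\sigma_i^\star\ge0$, which vanishes on the active constraints. Then $D$ is the product of the sets

$$
\{(\lambda,\mu):\ -\nabla f_i-E_i^\top(\lambda,\mu)\in N_{X_i}(x_i^\star),\ \ \mu\ge0,\ \ \mu^\top\sigma_i^\star=0\}.
$$

Therefore $K$ is described by the conditions $E_i^\top\xi_i\perp F_i$ and by one condition on $\xi_i$ for each inactive constraint $s$: the corresponding entry is nonnegative if $[\sigma_i^\star]_s=0$, and zero otherwise. In particular, $K\cap(-K)=T^\circ$.

An eigenvector of $W$ with eigenvalue below one has zero sum over the agents. If it lies in $K$, its inactive entries are nonnegative and so must vanish. It then lies in $T^\circ$, which verifies condition (b) of Lemma 4.

*Statements 1 and 3.* By Lemma 4, $\eta^k\in T^\perp$ for large $k$. The function $\nu\mapsto\nu^\top\eta^k$ is then constant on $D$, so $\partial\psi(y^k)=\partial\psi(y^\star)$. Projecting the recurrence in (8) onto $T$ gives (5).

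*Statement 2.* Let $T'$ be the span of the eigenvectors of $W$ lying in $T$, and let $T''=T\cap T'^\perp$. Both subspaces are invariant under $Q_T(z)$, which equals $(zI-W)^2$ on $T'$. The monic polynomial $\chi_{T''}$ is positive on the real line, because $T''$ contains no eigenvector of $W$.

Write $\xi=\xi'+\xi''$ accordingly. By (5), eventually $(S-W)^2\xi'=0$ and $\chi_{T''}(S)\xi''=0$. Hence $S(S-1)\chi_{T''}(S)\eta=0$ eventually. Since $\eta^k\to0$, we get $\chi_{T''}(S)\eta=0$ eventually.

By Pólya's theorem (Hardy, Littlewood, & Pólya, 1952, Section 2.24), a monic polynomial that is positive on $[0,\infty)$ has positive coefficients after multiplication by a high enough power of $1+z$. Apply this to $\prod_{T\in\mathcal T}\chi_{T''}$ and normalize. We obtain $\Theta(z)=\sum_{l=0}^n\theta_lz^l$, with $\theta_l>0$ and $\Theta(1)=1$, depending only on $\mathcal P$ and $W$, such that

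$$
\sum_{l=0}^n\theta_l\,\eta^{k+l}=0\qquad\text{for all large }k. \tag{20}
$$

Summing the recurrence over the agents gives $(S-1)^2\sum_i\xi_i=S(S-1)\sum_i\eta_i$. By (20), the sequence $\Theta(S)\sum_i\xi_i$ is eventually affine in $k$. It tends to zero, so it is eventually zero.

If $[\mu^\star]_s=0$, this says that $\sum_l\theta_l\sum_i[\mu_i^{k+l}]_s=0$ for large $k$. All terms are nonnegative, so each vanishes. The last assertion of statement 2 is complementary slackness. □

### Proof of Corollary 1 (Exact Primal Optimality)

Let $\bar x=\sum_l\theta_lx^{k+l}$ with $k$ large. By (20), $\sum_l\theta_ly^{k+l}=y^\star$. Convexity and $\sum_iy_i^\star=0$ show that $\bar x$ is feasible.

By Theorem 1, $-\nu^\star$ is a subgradient of $\psi_i$ at both $y_i^{k+l}$ and $y_i^\star$. Thus

$$
f_i(x_i^{k+l})=\psi_i(y_i^{k+l})=\psi_i(y_i^\star)-{\nu^\star}^\top(y_i^{k+l}-y_i^\star).
$$

Averaging with the weights $\theta_l$ gives $\sum_if_i(\bar x_i)\le\psi(y^\star)$, which is the optimal value. □

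### Proof of Theorem 2 (Independence of the Penalty)

By statement 2 of Theorem 1 and the description of $K$ in its proof, $\xi^k\in T^\circ$ for large $k$. Also $\eta^k\in K^*\subseteq(T^\circ)^\perp$. Projecting the recurrence onto $T^\circ$ gives (5) with $T=T^\circ$.

The non-real roots of $\chi_{T^\circ}$ have modulus below one by the proof of Proposition 1, and its real roots are eigenvalues of $W$. A root at $1$ would give a nonzero $\xi\in\bigcap_iT_i^\circ$. Then $-(\nu^\star+\varepsilon\xi)\in\partial\psi_i(y_i^\star)$ for all $i$ and small $\varepsilon$, so $\nu^\star+\varepsilon\xi$ would be a second dual solution. Hence $r<1$.

The bound on $\xi$ follows from (5), and that on $\eta$ by summing the tail of (3). Finally, $T^\circ$ is defined by $x^\star$, the sets $X_i$ and the active coupling constraints alone. □

### Proof of Theorem 3 (Penalty Threshold)

Write $\kappa=\kappa(W)$. For $a$ admissible in (6), we have $La\ne0$, and $Wa\ne0$ because $\mathbb 1^\top Wa>0$. If the objective of (6) vanished at $a$, then $La$ would be a positive multiple of $Wa$. So $a$ would be an eigenvector with eigenvalue below one, contradicting $\mathbb 1^\top a>0$. By compactness, $\kappa>0$.

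For $\rho\in(0,1)$,

$$
\|(\rho I-W)a\|^2=\big(\rho\|La\|-(1-\rho)\|Wa\|\big)^2+2\rho(1-\rho)\big(\|Wa\|\|La\|-a^\top WLa\big).
$$

Hence every $a\ge0$ with a zero entry satisfies

$$
\|(\rho I-W)a\|^2\ge\kappa\rho(1-\rho)\|a\|^2. \tag{21}
$$

*Sufficiency.* Let $\bar c=c\ell^2/m<\kappa$. The $\varphi_i$ are finite everywhere, there is no duality gap, and zero is the only dual solution. So (4) holds with $\mu^\star=0$.

By (2) and strong convexity,

$$
m\|x_i^k-x_i^\circ\|^2\le\mu_i^k\big(h_i(x_i^\circ)-h_i(x_i^k)\big).
$$

Thus $x_i^k\to x_i^\circ$ and $h_i(x_i^k)-h_i(x_i^\circ)\ge-\ell^2\mu_i^k/m$.

The slacks converge to some $\sigma^\star$ with positive sum, so $\mathcal I=\{i:\sigma_i^\star=0\}$ omits at least one agent. Let $T$ be the space of vectors supported on $\mathcal I$. After discarding finitely many iterations, $\mu^k\in T$ and $\zeta^k:=P_T\eta^k+\bar c\mu^k\ge0$.

We first show geometric decay. As $L$ is injective on $T$, so is $L^2$. Summing (9), with $\xi=\mu$, shows that the tails $\tau^k=\sum_{l>k}\mu^l$ are finite and that

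$$
L^2\tau^k=W^2\Delta\mu^k+2WL\mu^k-\eta^k .
$$

Take the inner product with $\tau^k\ge0$, and use $\zeta^k\ge0$ and injectivity. This gives

$$
\|\tau^k\|_1\le C\big(\|\mu^k\|_1+\|\mu^{k-1}\|_1\big)=C\big(\|\tau^{k-2}\|_1-\|\tau^k\|_1\big).
$$

Therefore $\rho=\limsup_k\|(\mu^k,\zeta^k)\|^{1/k}<1$.

Projecting (3) onto $T$ gives

$$
\big(Q_T(S)+\bar c\,S(S-1)\big)\mu=S(S-1)\zeta. \tag{22}
$$

If $\rho>0$, Lemma 1 yields a nonzero $(\bar\mu,\bar\zeta)\ge0$ in $T\times T$ with

$$
Q_T(\rho)\bar\mu-\bar c\rho(1-\rho)\bar\mu=-\rho(1-\rho)\bar\zeta.
$$

Multiplying by $\bar\mu^\top$ and using (21) gives $\bar\mu=0$, and then $\bar\zeta=0$, a contradiction.

So $\rho=0$, and the generating functions $\hat\mu$ and $\hat\zeta$ are entire. By (22), with $\hat Q$ as in Lemma 4 and a polynomial $R$ of degree at most one,

$$
\big(\hat Q(t)-\bar c(t-1)I\big)\hat\mu(t)=-(t-1)\hat\zeta(t)+R(t).
$$

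For $t>1$, multiply by $\hat\mu(t)^\top$ and apply (21) at $1/t$. We get $(\kappa-\bar c)(t-1)\|\hat\mu(t)\|\le\|R(t)\|$. Thus $\hat\mu(t)$ is bounded as $t\to\infty$, and it is constant since its coefficients are nonnegative. Hence $\mu^k=0$ eventually, and $x_i^k=x_i^\circ$ by (2).

*Necessity.* Let $c\ell^2/m\ge\kappa$. Take a minimizer $a$ of (6), with support $\mathcal I$, and set $\rho=\|Wa\|/(\|Wa\|+\|La\|)$. Inequality (21) is an equality at $a$ and holds at all nearby vectors supported on $\mathcal I$. Differentiating gives

$$
[(\rho I-W)^2a]_i=\kappa\rho(1-\rho)a_i,\qquad i\in\mathcal I. \tag{23}
$$

Let $X_i=\mathbb R$ and $f_i(x)=c\ell^2x^2/(2\kappa)$, which is $m$-strongly convex. Let $h_i(x)=\ell x$ for $i\in\mathcal I$, and $h_i(x)=\ell x-1$ otherwise. This problem belongs to the class in the theorem. The sequences

$$
\mu^k=\delta\rho^ka,\qquad y^k=-\frac{\delta\rho^k}{c\rho(1-\rho)}(\rho I-W)^2a
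$$

satisfy (3). Set $x_i^k=-\kappa\mu_i^k/(c\ell)$, the minimizer of $f_i+\mu_i^kh_i$.

By (23), the corresponding slack is zero for $i\in\mathcal I$. For $i\notin\mathcal I$ we have $\mu_i^k=0$ and $\sigma_i^k=1+y_i^k$, which is positive for small $\delta>0$. So (2) holds, and Lemma 2 gives a run with $\mu^k\ne0$ for every $k$. □

### Proof of Corollary 2 (Identification for ADMM)

Put $\nu^{k+1}=\bar\nu^k+c\big(y^{k+1}-(I-P)y^k\big)$. For $k\ge1$, (7) gives $-\nu^k\in\partial\psi(y^k)$ and $P\nu^k=\bar\nu^k$. It follows that (3) holds with $W=P$ for $k\ge2$, and that $\nu^k$ converges to a vector fixed by $P$.

The reduction in the proof of Theorem 1 therefore yields (8). Condition (a) of Lemma 4 holds because $P$ has no eigenvalue in $(0,1)$. The conclusion follows as for statement 1 of Theorem 1. □
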